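# Two-sided Rényi-infinity sampling from preconditioned symmetric convex bodies with $d^2$ membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every origin-symmetric convex body in $\mathbb R^d$ has a preconditioner, consisting of $O(\log d)$ covariance matrices, with which a Metropolis walk samples the body using $\widetilde O(d^2)$ membership queries. The output density is within a factor $e^{\pm\varepsilon}$ of uniform on the entire body. The query bound holds on every execution and from every starting point, with no warm start, annealing or failure event.

The preconditioner is shown to exist; we give no efficient procedure for finding it. For bodies with enough symmetries it is the identity, and the algorithm is explicit. The main ingredient is a geometric theorem: at each entropy level, a symmetric body has a position that satisfies a dimension-free defective log-Sobolev inequality and also controls rejections. The proof uses the recent moment-map approach to the logarithmic Brunn–Minkowski inequality and the recent log-Sobolev theorem for subgaussian log-concave measures.

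## 1 Introduction

Let $\mathcal K\subset\mathbb R^d$ be a convex body with $B_1(0)\subseteq\mathcal K\subseteq B_D(0)$, given by a membership oracle, and let $\pi$ be its uniform distribution. If $\mathcal K$ is isotropic and a warm start is available, $\widetilde O(d^2)$ queries produce a sample close to $\pi$ in total variation [KVZ24].

Kook and Zhang [KZ25] studied the much stronger divergence $\mathcal R_\infty(\nu\,\|\,\pi)=\log\operatorname{ess\,sup}\frac{d\nu}{d\pi}$. They obtained it from uniform ergodicity, using $\widetilde O(d^2D^2)$ expected queries from a warm start and $\widetilde O(d^3)$ for a well-rounded body. Two obstacles separate these bounds from $d^2$.

**Tails.** A pointwise guarantee concerns sets of exponentially small measure, so it depends on the log-Sobolev constant. In isotropic position this constant can be of order $d$, even for the cross-polytope. Truncating the body reduces it, but then the output misses part of $\mathcal K$ and $\mathcal R_\infty(\pi\,\|\,\nu)=\infty$. The standard route to pure differential privacy needs bounds in both directions.

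**Rejections.** The chain in [KZ25] is uniformly ergodic when only accepted steps are counted. A single step from a bad point can require exponentially many queries. This is why that algorithm uses annealing and allows failure.

> **Question.** After suitable preconditioning, can a walk with cheap steps achieve two-sided $\mathcal R_\infty$ accuracy from any start in $\widetilde O(d^2)$ queries?

The two obstacles pull in opposite directions: longer steps cross the tails faster, but are rejected more often. We show that for symmetric bodies both can be overcome at once.

### 1.1 Contributions

From now on $\mathcal K=-\mathcal K$ and $d\ge2$. We write $\|\cdot\|$ for the norm with unit ball $\mathcal K$, and set
$$V(x)=\tfrac d2\|x\|^2,\qquad \mu\propto e^{-V}.$$
The direction of a sample from $\mu$ has the same law as the direction of a sample from $\pi$.

**Result 1: Two-sided sampling with $\widetilde O(d^2)$ queries.** Say that $\mathcal K$ has *enough symmetries* if every symmetric matrix commuting with all its orthogonal symmetries is scalar. Examples are the unit balls of norms invariant under signed permutations, and of matrix norms invariant under left and right orthogonal multiplication.

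**Theorem 1.** *Let $\mathcal K=-\mathcal K$ and $B_1(0)\subseteq\mathcal K\subseteq B_D(0)$. There exist positive definite matrices $Q_0,\dots,Q_{\lfloor\log_2d\rfloor}$, depending only on $\mathcal K$, with the following property. Given these matrices, any $x_0\in\mathcal K$ and any $\varepsilon\in(0,\frac12]$, Algorithm 1 always stops after*
$$O\big(d^2\log^4(dD/\varepsilon)\big)$$
*membership queries, and its output law $\nu$ is supported on $\mathcal K$ and satisfies*
$$e^{-\varepsilon}\le\frac{d\nu}{d\pi}\le e^{\varepsilon}\qquad\text{a.e. on }\mathcal K.$$
*Constant-factor spectral approximations of the $Q_j$ suffice. If $\mathcal K$ has enough symmetries, one can take every $Q_j=I$.*

For a small universal constant $c_0$ and a large universal constant $C_0$, set
$$\ell=\log\frac{dD}\varepsilon,\quad \eta=c_0\varepsilon,\quad r_0=C_0\sqrt\ell,\quad R=10Dr_0,\quad \zeta=\frac\eta{dR},\quad\Omega=B_R(0).$$
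Let $\mathcal S$ be the set of integer powers of two in $[\frac1{2dR},8DR]$. Bisection along a ray computes, with $O(\ell)$ queries, a fixed function $\widetilde V$ with $|\widetilde V-V|\le\eta$ on $\Omega$.

> **Algorithm 1 (Multi-covariance Metropolis).**
>
> 1. Draw $x$ uniformly from $B_\zeta(x_0)$.
> 2. Repeat $2n$ times, where $n=\Theta(d^2\ell^3)$. With probability $\frac12$ do nothing. Otherwise:
>    - Choose an index $j$ and a length $t\in\mathcal S$ uniformly.
>    - Draw $\theta\sim\mathcal N(0,Q_j)$ and $\xi\sim\mathrm{Unif}[-t,t]$, and put $y=x+\xi\theta/|\theta|$.
>    - If $y\in\Omega$, move to $y$ with probability $\min\{1,e^{\widetilde V(x)-\widetilde V(y)}\}$.
> 3. Draw $z$ uniformly from $B_\zeta(x)$ and put $\omega=z/|z|$. By bisection, enclose $1/\|\omega\|$ in an interval $[t_-,t_+]$ with $t_+\le(1+\eta/d)t_-$.
> 4. Draw $U,U'\sim\mathrm{Unif}[0,1]$. Output $t_+U^{1/d}\omega$ if it lies in $\mathcal K$, and $t_-(U')^{1/d}\omega$ otherwise.

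Multiplying the output by an independent $\mathrm{Gamma}(d+1)$ variable of rate $\varepsilon_0$ gives a density within $e^{\pm\varepsilon}$ of the one proportional to $e^{-\varepsilon_0\|x\|}$. Given the preconditioner, this implements the $\mathcal K$-norm mechanism [HT10] with pure $(\varepsilon_0+2\varepsilon)$-differential privacy. In that application $\mathcal K$ is symmetric and does not depend on the data.

**Result 2: One position controls both tails and rejections.** Write $|v|_Q^2=v^{\mathsf T}Qv$.

**Theorem 2.** *There is a universal constant $C$ with the following property. For every origin-symmetric convex body $\mathcal K$ and every $\kappa\in[1,d]$, there is $Q\succ0$ such that, for all $g\in C_c^\infty(\mathbb R^d)$,*
$$\operatorname{Ent}_\mu(g^2)\le C\,\mathbb E_\mu\big[\kappa g^2+|\nabla g|_Q^2\big],\tag{1}$$
$$\mathbb E_\mu\big[|\nabla V|_Q^2\,g^2\big]\le C\,\frac{d^2}\kappa\,\mathbb E_\mu\big[\kappa g^2+|\nabla g|_Q^2\big].\tag{2}$$
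*When $\kappa=1$, also*
$$\operatorname{Var}_\mu g\le C\,\mathbb E_\mu|\nabla g|_Q^2.\tag{3}$$
*The matrix $Q$ can be chosen to commute with all orthogonal symmetries of $\mathcal K$.*

By (1), diffusion with covariance $Q$ leaves any set of measure $e^{-C'\kappa}$ at rate $\gtrsim\kappa$. By (2), the potential has slope $O(d)$ under every law of relative Fisher information $O(\kappa)$, even one that is far from $\mu$.

### 1.2 Techniques and challenges

**Facet weights give subgaussianity.** Suppose $\mathcal K=\{x:|\langle a_i,x\rangle|\le1\ \forall i\}$, and let $\rho$ be a law on $\mathcal K$ with mean $v$. Proposition 3 below, applied to $\rho$ and its mirror image, shows that narrowing slab $i$ to half-width $(1-\langle a_i,v\rangle^2)^{1/2}$, for all $i$ at once, costs at most $\mathsf{KL}(\rho\,\|\,\pi)$ in log-volume.

Let $w_i$ be the derivative of log-volume with respect to the $i$th half-width. By concavity, the same narrowing costs at least $\frac12\sum_iw_i\langle a_i,v\rangle^2$. Hence $\pi$ is subgaussian in the metric $\sum_iw_ia_ia_i^{\mathsf T}$. This is the matrix of the Lutwak–Yang–Zhang ellipsoid [LYZ00].

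**Facets seen only out of equilibrium.** These weights describe the facets met at stationarity, and a cold walk may meet others. We therefore introduce a convex set $\mathcal W_\kappa$ of weights that bound the cost of narrowing from below, up to an error $\kappa$. The main step shows that every member of $\mathcal W_\kappa$ gives a transport inequality with defect $O(\kappa)$.

**Choosing the position.** We select the member of $\mathcal W_\kappa$ whose matrix has the largest determinant. The facet weights of any law with Fisher information $O(\kappa)$ lie in a constant multiple of $\mathcal W_\kappa$. First-order optimality controls all of them simultaneously, and this gives (2).

### 1.3 Related work

**Constrained samplers.** After [KZ25], Kook and Vempala improved the log-Sobolev estimate for bounded log-concave measures [KV25]. With truncation, this gives one-sided $\mathcal R_\infty$ sampling of isotropic bodies from a warm start in $\widetilde O(d^{5/2})$ queries; see also [KV26a]. They later obtained $\widetilde O(d^{5/2})$ from a cold start for near-isotropic targets and fixed finite Rényi order [KV26b].

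Mangoubi and Vishnoi [MV22] obtain two-sided guarantees by perturbing a sample whose total variation error is exponentially small. Step 3 uses a similar perturbation, but we do not need that accuracy.

Liu, Peng, Stepin and Tang [LPST26] show that isotropic position can be computed with $\widetilde O(d^3)$ queries, and that this is optimal. In this respect the earlier results are stronger than ours: their preconditioner can be found efficiently. Vempala [Vem26] proves a nearly quadratic lower bound for sampling. His algorithms receive no preconditioner, so we do not claim that the bound applies here.

**Convex geometry.** Section 3 follows the proof of the logarithmic Brunn–Minkowski inequality in [OAI26a], which Liu, Sun and Xiong extended to the centered setting [LSX26]. The tensor estimate used there is due to [OAI26a]. We derive the precise form we need and claim no novelty for that section. We also use the log-Sobolev theorem of [OAI26b]. These three works are recent preprints. The new geometric argument is in Section 4.

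**Other borrowed ideas.** Determinant maximization goes back to John and to Kiefer and Wolfowitz. The transport computation in §4.2 is Cordero-Erausquin's [CE02], with an added term for narrowing. Replacing a hard boundary by a Metropolis filter appears in [LS93]. The duality argument in §5.1 is in the spirit of the spectral analysis of hit-and-run in [KV26c], and §5.3 uses the spectral profile method [GMT06].

### 1.4 Organization

Section 2 states the results we cite. Section 3 proves the entropy inequality used for narrowing. Section 4 proves Theorem 2, and Section 5 proves Theorem 1.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, the Hilbert–Schmidt norm, or volume. Differential entropy is $\mathsf H$, and $W_G$ is the quadratic Wasserstein distance for the seminorm $|\cdot|_G$. Constants in $\lesssim$ and $O(\cdot)$ are universal. We count membership queries, and allow exact real arithmetic and exact Gaussian and uniform draws.

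### 2.2 Functional inequalities

**Fact A** [OAI26b]. If a centered log-concave density $\nu$ satisfies $\mathbb E_\nu e^{\langle\theta,X\rangle}\le e^{a^2|\theta|^2/2}$ for all $\theta$, then its log-Sobolev constant is $O(a^2)$. By [OV00], it follows that $W_I^2(\rho,\nu)\lesssim a^2\,\mathsf{KL}(\rho\,\|\,\nu)$ for all $\rho$.

**Fact B** [Mil09]. If $\nu$ is log-concave and $\mathbb E_\nu|g-\operatorname{med}g|\le a$ for every $1$-Lipschitz $g$, then its Poincaré constant is $O(a^2)$.

**Fact C** [Wie85]. For locally Lipschitz $V$, the operator $L=\Delta-\langle\nabla V,\nabla\rangle$ is essentially self-adjoint on $C_c^\infty$ in $L^2(e^{-V})$.

For convex $V$ and $u\in C_c^\infty$, Bochner's formula and mollification of $V$ give
$$\mathbb E_\mu|\nabla^2u|^2\le\mathbb E_\mu(Lu)^2.\tag{4}$$

### 2.3 Moment coordinates

Let $\nu\propto e^{-U}$ have mean zero on $\mathbb R^n$, $n\ge2$, where $U$ is smooth and $\nabla^2U\succeq\epsilon I$ for some $\epsilon>0$. For a vector field $W$, put $\delta W=\langle\nabla U,W\rangle-\operatorname{div}W$. On matrix fields, $\delta$ acts row by row.

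**Fact D.** There is a smooth, bounded, positive definite matrix field $\tau$ such that $\tau^{-1}$ is a Hessian and $\delta\tau=x$. For $f\in C_c^\infty$, put
$$B=\tau(\nabla^2f)\tau,\qquad W=\delta B,\qquad u=\delta W.$$
Then $(\nabla W)\tau$ is symmetric, and these functions $u$ are dense in the orthogonal complement of the affine functions in $L^2(\nu)$.

Here $\tau$ is the Hessian of the moment potential, written in target coordinates. Its existence and boundedness for centered $\nu$ are in [LSX26, §3.1]. The identities and density are proved in the sections "Adjoints in moment coordinates" and "Density of the even tests" of [OAI26a]. The density lemma there is stated for even measures. Its proof shows, without using parity, that any $L^2$ function orthogonal to all the $u$ is affine.

## 3 Entropy under geometric interpolation of facets

Fix $n_1,\dots,n_m\in\mathbb R^n$ such that $P(h)=\{x:\langle n_i,x\rangle\le h_i\ \forall i\}$ is bounded for every positive vector $h$.

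**Proposition 3.** *Let $h^0,h^1$ be positive vectors, and let $\rho_0,\rho_1$ be mean-zero densities supported on $P(h^0)$ and $P(h^1)$. Put $\bar h_i=(h_i^0h_i^1)^{1/2}$. Then, for every $y\in\mathbb R^n$,*
$$\log\int_{P(\bar h)}e^{\langle y,x\rangle}dx\ \ge\ \tfrac12\big(\mathsf H(\rho_0)+\mathsf H(\rho_1)\big).$$

We first verify the tensor estimate of [OAI26a].

**Lemma 4.** *In the setting of Fact D,*
$$\mathbb E\big[W^{\mathsf T}\nabla^2U\,W+\operatorname{tr}(\nabla^2U\,B\tau^{-1}B)\big]\le\mathbb Eu^2.$$

*Proof.* Put $M_{jk}=\partial_kW_j$ and $N=\tau\nabla^2f$. Integration by parts gives
$$\mathbb Eu^2=\mathbb E\big[W^{\mathsf T}\nabla^2U\,W+\operatorname{tr}M^2\big].$$
Since $(M-N)\tau$ is symmetric, $\operatorname{tr}(M-N)^2\ge0$. Hence $\operatorname{tr}M^2\ge2\operatorname{tr}MN-\operatorname{tr}N^2$.

For a symmetric matrix field $S$ and a compactly supported matrix field $T$, summing over repeated indices,
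$$\mathbb E[\partial_k(\delta S)_j\,T_{kj}]=\mathbb E\big[\operatorname{tr}(\nabla^2U\,TS)+\partial_kS_{jl}\,\partial_lT_{kj}\big].$$
Apply this with $(S,T)=(B,N)$ and with $(S,T)=(\tau,N^2)$. As $NB=N^2\tau=B\tau^{-1}B$, we get
$$\mathbb E[2\operatorname{tr}MN-\operatorname{tr}N^2]=\mathbb E\big[\operatorname{tr}(\nabla^2U\,B\tau^{-1}B)+\mathcal R\big],$$
where $\mathcal R=2\,\partial_kB_{jl}\,\partial_lN_{kj}-\partial_k\tau_{jl}\,\partial_l(N^2)_{kj}$.

The scalar $\mathcal R$ is invariant under linear changes of coordinates. At a given point we may thus assume $\tau=I$ and $\nabla^2f=\operatorname{diag}(\beta)$. At that point $C_{jkl}=\partial_k\tau_{jl}$ is fully symmetric, because $\tau^{-1}$ is a Hessian. With $F=\nabla^3f$,
$$\mathcal R=\sum_{j,k,l}(F_{jkl}+\beta_jC_{jkl})\big(2F_{jkl}+(\beta_j+2\beta_l-\beta_k)C_{jkl}\big).$$
Averaging the summand over permutations of $(j,k,l)$ gives
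$$2\Big(F_{jkl}+\frac{\beta_j+\beta_k+\beta_l}3C_{jkl}\Big)^2+\frac{(\beta_j-\beta_k)^2+(\beta_k-\beta_l)^2+(\beta_l-\beta_j)^2}{18}\,C_{jkl}^2.$$
So $\mathcal R\ge0$. ∎

*Proof of Proposition 3.* Let $\psi$ be smooth and convex with bounded second derivative, zero on $(-\infty,1]$ and positive elsewhere. Put $h_i(t)=(h_i^0)^{1-t}(h_i^1)^t$. For $k,\epsilon>0$, define
$$\psi_i(x)=k\,\psi\Big(\frac{\langle n_i,x\rangle}{h_i(t)}\Big),\qquad U_t=\frac\epsilon2|x|^2+\sum_i\psi_i,\qquad\Phi(t)=\min_y\log\int e^{\langle y,x\rangle-U_t}.$$
The minimizing $y$ is unique and smooth in $t$, and the corresponding probability measure has mean zero. Take expectations under this measure. Differentiating twice gives
$$\Phi''=\mathbb Eg^2-\mathbb E\ddot U_t,$$
where $g$ is the component of $\dot U_t$ orthogonal to the affine functions.

With $\alpha_i=\log(h_i^0/h_i^1)$ and $S_i=\nabla^2\psi_i\succeq0$,
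$$\dot U_t=\sum_i\alpha_i\langle x,\nabla\psi_i\rangle,\qquad\mathbb E\ddot U_t=\sum_i\alpha_i^2\,\mathbb E\big[x^{\mathsf T}S_ix+\operatorname{tr}(S_i\tau)\big].$$
The second identity uses $\delta\tau=x$. For a test function $u$ from Fact D, integration by parts gives
$$\mathbb E[u\dot U_t]=\sum_i\alpha_i\,\mathbb E\big[x^{\mathsf T}S_iW+\operatorname{tr}(S_iB)\big].$$
By Cauchy–Schwarz and Lemma 4,
$$(\mathbb E[u\dot U_t])^2\le\mathbb E\ddot U_t\cdot\sum_i\mathbb E\big[W^{\mathsf T}S_iW+\operatorname{tr}(S_iB\tau^{-1}B)\big]\le\mathbb E\ddot U_t\cdot\mathbb Eu^2.$$
Density of the tests gives $\mathbb Eg^2\le\mathbb E\ddot U_t$. Thus $\Phi$ is concave.

For $j\in\{0,1\}$, the functions $\psi_i$ at $t=j$ vanish on the support of $\rho_j$. Since $\rho_j$ has mean zero, the Gibbs variational principle gives $\Phi(j)\ge\mathsf H(\rho_j)-O_{h^0,h^1}(\epsilon)$. For every $y$, therefore,
$$\log\int e^{\langle y,x\rangle-U_{1/2}}\ge\tfrac12\big(\mathsf H(\rho_0)+\mathsf H(\rho_1)\big)-O_{h^0,h^1}(\epsilon).$$
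Let $k\to\infty$ and then $\epsilon\to0$. ∎

## 4 A position for each entropy level

Until the last step of §4.2, let $\mathcal K=\{x:|\langle a_i,x\rangle|\le1,\ i\le m\}$ be a polytope. No constant will depend on $m$. For $b\in[0,\frac12]^m$, put
$$\mathcal K_b=\{x:|\langle a_i,x\rangle|\le1-b_i\ \forall i\},\qquad\mathsf D(b)=\log\frac{|\mathcal K|}{|\mathcal K_b|}.$$
For $\kappa\in[1,d]$, define
$$\mathcal W_\kappa=\big\{w\in\mathbb R^m_{\ge0}:\ \langle w,b\rangle\le\kappa+\mathsf D(b)\text{ for all }b\in[0,\tfrac12]^m\big\},\qquad G(w)=\sum_iw_ia_ia_i^{\mathsf T}.$$
The set $\mathcal W_\kappa$ is closed and convex, and contains every $w\ge0$ of total mass at most $2\kappa$. Taking all $b_i=\frac12$ shows that every $w\in\mathcal W_\kappa$ satisfies
$$\sum_iw_i\le4d,\qquad\text{and hence}\qquad|x|^2_{G(w)}\le4d\ \text{ on }\mathcal K.\tag{5}$$

### 4.1 Transport inequalities with a defect

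**Lemma 5.** *If $w\in\mathcal W_\kappa$, then every law $\rho$ on $\mathcal K$ satisfies*
$$W^2_{G(w)}(\rho,\pi)\lesssim\kappa+\mathsf{KL}(\rho\,\|\,\pi).$$

*Proof.* We construct a log-concave measure that dominates $e^{-O(\kappa)}\pi$ and is subgaussian, with no defect, once $O(\kappa)$ of the weight is discarded.

**A variational problem.** Put $\gamma=12\kappa$. For $b\in[0,\frac12]^m$, let
$$M_b=\big\{(x,\lambda)\in\mathcal K\times[0,2]:\ |\langle a_i,x\rangle|\le1-(1-\lambda)b_i\ \forall i\big\},\qquad Z_b=\int_{M_b}e^{-\gamma\lambda}.$$
Choose $b$ to maximize $J(b)=\langle w,b\rangle+2\log Z_b$ subject to $\langle w,b\rangle\le\gamma$.

This last constraint is not tight. Indeed, suppose $\langle w,b\rangle=\gamma$. Since $w\in\mathcal W_\kappa$, the slice of $M_b$ at height $\lambda\le1$ has volume at most $|\mathcal K|e^{\kappa-(1-\lambda)\gamma}$. The same bound is trivial for $\lambda>1$. So $Z_b\le2|\mathcal K|e^{\kappa-\gamma}$, whereas $Z_0\ge|\mathcal K|/(2\gamma)$. Then
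$$J(b)-J(0)\le2\kappa-\gamma+2\log(4\gamma)<0,$$
which contradicts maximality.

Let $\nu=Z_b^{-1}e^{-\gamma\lambda}\mathbf 1_{M_b}$, and put
$$I=\{i:b_i<\tfrac12\},\qquad G_0=\sum_{i\in I}w_ia_ia_i^{\mathsf T}.$$
The discarded weight satisfies $\sum_{i\notin I}w_i\le2\gamma$.

**Subgaussianity.** Let $\sigma$ be a law with $\mathsf{KL}(\sigma\,\|\,\nu)<\infty$ and mean $(v,\lambda_0)$. We claim that
$$|v|^2_{G_0}\le6\,\mathsf{KL}(\sigma\,\|\,\nu).\tag{6}$$

The image of $\sigma$ under $x\mapsto-x$ is also supported on $M_b$. It has the same entropy and has mean $(-v,\lambda_0)$. Both means are interior points of $M_b$. Translate each law to have mean zero, and apply Proposition 3 to the two translates of $M_b$.

Put $s_i=1-(1-\lambda_0)b_i\le\frac32$. Each side of the $i$th narrowed slab has slacks $s_i\pm\langle a_i,v\rangle$ at the two means. Their geometric mean is at most $s_i-\frac13\langle a_i,v\rangle^2$. For each remaining constraint, the geometric mean is at most the slack at $(0,\lambda_0)$.

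Set $p_i=\frac13\langle a_i,v\rangle^2\,\mathbf 1_{i\in I}$. For $t\in[0,1]$, let
$$M^t=\big\{(x,\lambda)\in\mathcal K\times[0,2]:\ |\langle a_i,x\rangle|\le1-(1-\lambda)b_i-tp_i\ \forall i\big\}.$$
The interpolated polytope, translated by $(0,\lambda_0)$, lies in $M^1$. Proposition 3 with $y=(0,-\gamma)$ gives
$$\log\int_{M^1}e^{-\gamma\lambda}\ge\mathsf H(\sigma)-\gamma\lambda_0=\log Z_b-\mathsf{KL}(\sigma\,\|\,\nu).$$

By Prékopa's theorem, $t\mapsto\log\int_{M^t}e^{-\gamma\lambda}$ is concave. Also $M^t\subseteq M_{b+tp}$, because $1-\lambda\le1$. For small $t>0$ the vector $b+tp$ is feasible, so
$$0\ge J(b+tp)-J(b)\ge t\langle w,p\rangle-2t\,\mathsf{KL}(\sigma\,\|\,\nu).$$
This proves (6).

By (6) and the Gibbs variational principle, $Y=G_0^{1/2}X$ satisfies $\log\mathbb E_\nu e^{\langle\theta,Y\rangle}\le\frac32|\theta|^2$. It is centered and log-concave, with a density on the range of $G_0$. Apply Fact A there, use data processing, and lift couplings by disintegration. For the $x$-marginal $\nu^X$, this gives
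$$W^2_{G_0}(\rho,\nu^X)\lesssim\mathsf{KL}(\rho\,\|\,\nu^X)\qquad\text{for all }\rho.$$

**Returning to $\pi$.** We have $\mathcal K\times[1,2]\subseteq M_b$ and $Z_b\le|\mathcal K|/\gamma$, so $\nu^X\ge\frac12e^{-\gamma}\pi$. Hence $\mathsf{KL}(\rho\,\|\,\nu^X)\le\mathsf{KL}(\rho\,\|\,\pi)+\gamma+1$. Using this for $\rho$ and for $\pi$, the triangle inequality gives
$$W^2_{G_0}(\rho,\pi)\lesssim\kappa+\mathsf{KL}(\rho\,\|\,\pi).$$
The indices outside $I$ add at most $4\sum_{i\notin I}w_i\le8\gamma$ to the cost of any coupling on $\mathcal K$. ∎

**Lemma 6.** *If $w\in\mathcal W_\kappa$, then every law $\rho$ on $\mathbb R^d$ satisfies*
$$W^2_{G(w)}(\rho,\mu)\lesssim\kappa+\mathsf{KL}(\rho\,\|\,\mu).$$

*Proof.* Write $G=G(w)$. The measure $\mu$ is the law of $SU$, where $U\sim\pi$ and $dS^2\sim\chi^2_{d+2}$ are independent. Reweight the pair $(S,U)$ by $\frac{d\rho}{d\mu}(SU)$. The reweighted pair has relative entropy $\mathsf{KL}(\rho\,\|\,\mu)$, and its product has law $\rho$.

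The original law of $S$ is $d$-strongly log-concave. We can therefore couple the reweighted $S$ to a variable $S'$ with the original law so that $\mathbb E(S-S')^2\le\frac2d\mathsf{KL}(\rho\,\|\,\mu)$.

Conditionally on $S$, and independently of $S'$, couple $U$ to $U'\sim\pi$ by Lemma 5. Then $U'$ is independent of $S'$, and the chain rule gives $\mathbb E|U-U'|_G^2\lesssim\kappa+\mathsf{KL}(\rho\,\|\,\mu)$. By (5),
$$|SU-S'U'|_G^2\lesssim d(S-S')^2+|U-U'|_G^2+d(S'-1)^2.$$
Finally, $\mathbb E(S'-1)^2\lesssim1/d$. ∎

### 4.2 Proof of Theorem 2

**The position.** Choose $w^*\in\mathcal W_\kappa$ maximizing $\det G(w)$. The maximum is positive, and we set $Q=G(w^*)^{-1}$. First-order optimality on the convex set $\mathcal W_\kappa$ gives
$$\sum_iw_i|a_i|_Q^2\le d\qquad\text{for every }w\in\mathcal W_\kappa.\tag{7}$$
Change coordinates so that $Q=I$.

**Facet weights of an arbitrary law.** Normalize $g$ so that $\rho=g^2\mu$ is a probability density. Put
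$$F=\mathsf{KL}(\rho\,\|\,\mu)=\operatorname{Ent}_\mu(g^2),\qquad\mathcal I=4\,\mathbb E_\mu|\nabla g|^2.$$
Let $i(x)$ be an index with $\|x\|=|\langle a_{i(x)},x\rangle|$, and define $w_i^\rho=\mathbb E_\rho[V\,\mathbf 1_{i(x)=i}]$.

Fix $b\in[0,\frac12]^m$. Let $V_b=\frac d2\|\cdot\|^2_{\mathcal K_b}$ and $\mu_b\propto e^{-V_b}$. The normalizing constants of $\mu$ and $\mu_b$ have ratio $e^{\mathsf D(b)}$. Since $V_b\ge V$, we get $\mathsf{KL}(\mu_b\,\|\,\mu)\le\mathsf D(b)$.

At almost every $x$ we have $\nabla V(x)=dr\,a$, where $r=\|x\|$, $i=i(x)$ and $a=\pm a_i$. For every $z$,
$$V_b(z)\ge\frac{d\langle a,z\rangle^2}{2(1-b_i)^2}\ge dr\langle a,z\rangle-\frac{dr^2}2(1-b_i)^2\ge V(x)+\langle\nabla V(x),z-x\rangle+b_iV(x).\tag{8}$$

Let $T$ be the Brenier map from $\rho$ to $\mu_b$. The Monge–Ampère equation gives
$$\mathsf H(\mu_b)-\mathsf H(\rho)=\mathbb E_\rho\log\det\nabla T\le\mathbb E_\rho[\operatorname{tr}\nabla T-d]\le-\int\langle T-x,\nabla\rho\rangle.$$
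The last step holds because the Alexandrov Laplacian of a convex function is at most its distributional Laplacian. To justify the integration by parts, first restrict $\mu_b$ to a large ball, so that $T$ is bounded, and let the radius tend to infinity in the next inequality.

Substituting (8) with $z=T(x)$ and applying Cauchy–Schwarz yields
$$F+\langle w^\rho,b\rangle\le\mathsf D(b)+\sqrt{\mathcal I}\;W_I(\rho,\mu_b).$$
By Lemma 6 and the triangle inequality, $W_I^2(\rho,\mu_b)\lesssim\kappa+F+\mathsf D(b)$. Young's inequality now gives
$$\tfrac12F+\langle w^\rho,b\rangle\le\tfrac32\mathsf D(b)+\tfrac12\kappa+C\mathcal I.\tag{9}$$

**The three inequalities.** Taking $b=0$ in (9) proves (1).

Since (9) holds for every $b$, the vector $\frac\kappa{2\kappa+C\mathcal I}\,w^\rho$ lies in $\mathcal W_\kappa$. Using $|\nabla V|^2=2dV|a_{i(x)}|^2$ and (7),
$$\mathbb E_\rho|\nabla V|^2=2d\sum_iw_i^\rho|a_i|^2\le\frac{2d^2}\kappa\,(2\kappa+C\mathcal I).$$
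This is (2).

For $\kappa=1$, let $g$ be $1$-Lipschitz with median zero. Lemma 6, applied to $\mu$ conditioned on $\{g\ge0\}$ and on $\{g\le0\}$, gives $\mathbb E_\mu|g|\lesssim1$. Fact B gives (3).

**General bodies.** Approximate $\mathcal K$ by symmetric polytopes. Applying (7) to $w=2\kappa e_i$ gives $|a_i|_Q^2\le d$. Together with (5), this keeps the matrices $Q$ in a compact subset of the positive definite cone. The potentials converge locally uniformly, and their gradients converge almost everywhere with local bounds. So (1)–(3) pass to the limit along a subsequence.

Finally, (1)–(3) are affine in $Q$. They are preserved by $Q\mapsto OQO^{\mathsf T}$ for every orthogonal symmetry $O$ of $\mathcal K$. Averaging over the symmetry group proves the last assertion. ∎

**Remark (sharpness).** For the cube, (3) forces $Q\succeq cI$, while $\mathbb E_\mu|\nabla V|_Q^2=d\operatorname{tr}Q$. So the factor $d^2$ in (2) is optimal at $\kappa=1$.

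Symmetry cannot be dropped from Theorem 2. For a centered simplex, with $\|\cdot\|$ its gauge, the event $\langle a_i,X\rangle\le-d/4$ has probability at least $C^{-d}$. Inequalities (1) and (3) together imply Gaussian concentration. This forces $|a_i|_Q^2\gtrsim d$, and hence $\mathbb E_\mu|\nabla V|_Q^2\gtrsim d^3$.

## 5 Rényi-infinity guarantees without annealing

Let $Q_j$ be the matrix of Theorem 2 for $\kappa=2^j$.

### 5.1 Escaping small sets along lines

Define
$$\mathcal D_Q(f)=\mathbb E_{\theta\sim\mathcal N(0,Q)}\,\mathbb E_\mu\operatorname{Var}_\mu(f\mid X+\mathbb R\theta).$$
This is the Dirichlet form of hit-and-run for $\mu$ with Gaussian directions. In this subsection, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_\mu$ refer to $L^2(\mu)$.

**Lemma 7.** *Suppose $Q$ satisfies (1) and (2). There is a universal $C_1$ such that, if $f\in L^2(\mu)$ vanishes outside a set $A$ with $\mu(A)\le e^{-C_1\kappa}$, then*
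$$\|f\|_2^2\lesssim\frac{d^2}\kappa\,\mathcal D_Q(f).$$
*If $\kappa=1$ and (3) holds, then $\operatorname{Var}_\mu f\lesssim d^2\,\mathcal D_Q(f)$ for all $f\in L^2(\mu)$.*

*Proof.* Use coordinates with $Q=I$. For $u\in C_c^\infty$, put
$$g_\theta=\langle\theta,\nabla V\rangle\langle\theta,\nabla u\rangle-\theta^{\mathsf T}\nabla^2u\,\theta=-e^V\partial_\theta(e^{-V}\partial_\theta u).$$
Then $\mathbb E_\theta g_\theta=-Lu$, and $g_\theta$ has conditional mean zero on each line parallel to $\theta$. Gaussian fourth moments give
$$\mathbb E_\theta g_\theta^2\le6|\nabla V|^2|\nabla u|^2+2(d+2)|\nabla^2u|^2.$$
Apply (2) to each $\partial_ku$, and use $\kappa\le d$ and (4). Cauchy–Schwarz then gives
$$|\langle f,Lu\rangle_\mu|^2\lesssim\mathcal D_Q(f)\,\frac{d^2}\kappa\,\big(\kappa\|\nabla u\|_2^2+\|Lu\|_2^2\big).\tag{10}$$

Let $\phi=(\kappa-L)u$, so that $\|\phi\|_2^2=\kappa^2\|u\|_2^2+2\kappa\|\nabla u\|_2^2+\|Lu\|_2^2$. The variational formula for entropy and (1) give
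$$\log\frac1{\mu(A)}\;\|u\mathbf 1_A\|_2^2\le\operatorname{Ent}_\mu(u^2)+\|u\|_2^2\log2\lesssim\frac{\|\phi\|_2^2}\kappa.$$
For large $C_1$, this implies $\kappa\|u\mathbf 1_A\|_2\le\frac12\|\phi\|_2$. Combining with (10),
$$|\langle f,\phi\rangle_\mu|\le\Big(\tfrac12\|f\|_2+Cd\sqrt{\mathcal D_Q(f)/\kappa}\Big)\|\phi\|_2.$$
These $\phi$ are dense in $L^2(\mu)$ by Fact C, and the first claim follows.

For the second claim, (3) gives $\|\nabla u\|_2\lesssim\|Lu\|_2$. By Fact C, the functions $Lu$ are dense among mean-zero functions. Now apply (10). ∎

### 5.2 Per-step guarantees

A Metropolis step of the right length is comparable to resampling the whole line.

**Lemma 8.** *Let $p$ be a positive log-concave density on $\mathbb R$ with mode $0$. Suppose that $p\ge p(0)/e$ on $[0,s]$ and that $p(\pm2s)\le p(0)/e$. Then*
$$\operatorname{Var}_pf\lesssim\frac1s\iint_{|x-y|\le2s}(f(x)-f(y))^2\min\{p(x),p(y)\}\,dx\,dy.$$

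*Proof.* Let $I_k=[ks,(k+1)s]$, and let the parent of $k$ be $k^-=k-\operatorname{sign}k$. If $x\in I_k$ and $y\in I_{k^-}$, then $p(y)\ge p(x)/e$. So it suffices to bound the variance by a constant times $\sum_kE_k$, where
$$E_k=\frac1s\int_{I_k}\int_{I_{k^-}}(f(x)-f(y))^2p(x)\,dy\,dx.$$

Let $f_k$ be the Lebesgue average of $f$ over $I_k$, and let $p_k=\min_{I_k}p$. Jensen's inequality gives
$$\int_{I_k}(f-f_{k^-})^2p\le E_k,\qquad sp_k(f_k-f_{k^-})^2\le E_k.$$
By log-concavity, for $j\ne0$ and $n\ge1$, the $n$th descendant of $I_j$ has mass at most $sp_je^{-\lfloor(n-1)/2\rfloor}$.

Write $f_{k^-}-f_0$ as a telescoping sum over the ancestors of $k$. Apply Cauchy–Schwarz with weight $n^2$ on the $n$th ancestor. This gives
$$\sum_kp(I_k)(f_{k^-}-f_0)^2\lesssim\sum_{j\ne0}E_j\sum_{n\ge1}n^2e^{-\lfloor(n-1)/2\rfloor}\lesssim\sum_jE_j.$$
Hence $\int(f-f_0)^2p\lesssim\sum_kE_k$. ∎

Let $\tilde\mu\propto e^{-\widetilde V}\mathbf 1_\Omega$. The kernel $P$ of Step 2 is lazy and exactly reversible for $\tilde\mu$. Let $\mathcal E$ be its Dirichlet form. Since $d\|X\|^2\sim\chi_d^2$ under $\mu$,
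$$\mu(\|X\|>r)\le2^{d/2}e^{-dr^2/4},\qquad\mu(\Omega^c)\le2^{d/2}e^{-25dr_0^2}.\tag{11}$$
In particular, $\tilde\mu=e^{O(\eta)}\mu$ on $\Omega$.

**Lemma 9.** *Let $f:\Omega\to[0,M]$, extended by zero to $\mathbb R^d$. For every $j$,*
$$\mathcal D_{Q_j}(f)\lesssim\ell^2\big(\mathcal E(f)+M^2\mu(\Omega^c)\big).$$

*Proof.* Only lines meeting $\Omega$ contribute to $\mathcal D_{Q_j}(f)$. On such a line the minimum of $\|\cdot\|$ is at most $R$. From a minimizer, move in each direction until $V$ has increased by one, and let $s_*$ be the larger of the two Euclidean distances. Since $|x|/D\le\|x\|\le|x|$,
$$\frac1{2dR}\le s_*\le4DR.$$
The power of two $s\in(s_*/2,s_*]$ satisfies the hypotheses of Lemma 8, after a reflection if needed, and $2s\in\mathcal S$.

The algorithm picks the pair $(j,2s)$ with probability $\gtrsim\ell^{-2}$. Integrating Lemma 8 over lines bounds $\mathcal D_{Q_j}(f)$ by $O(\ell^2)$ times the Metropolis form for $\mu$ on $\mathbb R^d$ with the same proposals. Pairs inside $\Omega$ contribute $O(\mathcal E(f))$ to that form. By symmetry of the proposal, all other pairs contribute $O(M^2\mu(\Omega^c))$. ∎

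### 5.3 Proof of Theorem 1

**Initial warmness.** For $\|y\|\le r_0$, the ball $B_\zeta(y)$ lies in $\Omega$, and $V$ varies on it by $O(\eta)$. Put $f_y=\mathbf 1_{B_\zeta(y)}/\tilde\mu(B_\zeta(y))$. Since
$$\int e^{-V}=|\mathcal K|\,\Gamma(\tfrac d2+1)(2/d)^{d/2}\le|\mathcal K|,$$
we have $f_y\le Ce^{V(y)}(D/\zeta)^d$. Similarly, the density $f_{\rm in}$ of the initial law with respect to $\tilde\mu$ is at most $M_{\rm in}=Ce^{d/2}(D/\zeta)^d$. Both are bounded by
$$M=Ce^{dr_0^2/2}(D/\zeta)^d,\qquad\log M\lesssim d\ell.$$
Note that $\log(D/\zeta)\lesssim\ell+\log C_0$. By (11), a sufficiently large $C_0$ therefore ensures, for any prescribed universal $c>0$,
$$M^2\mu(\Omega^c)\le\frac{c\,\eta}{d^2\ell^2},\qquad M_{\rm in}\,\mu(\|X\|>r_0)\le\eta.\tag{12}$$

**Mixing.** Let $0\le f\le M$ have $\tilde\mu$-mean one and variance $v\ge\eta$. We claim that
$$\mathcal E(f)\gtrsim\frac{\min\{d,\max\{1,\log v\}\}}{d^2\ell^2}\;v.\tag{13}$$

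If $v$ is at most a universal constant, this follows from the second part of Lemma 7, Lemma 9 and (12).

Otherwise, let $g=(f-v/4)_+$. Then $\mathcal E(g)\le\mathcal E(f)$. The inequality $(f-a)_+^2\ge f^2-2af$ gives $\mathbb E_{\tilde\mu}g^2\ge v/2$, and Markov's inequality gives $\mu(g>0)\lesssim1/v$. Take the largest power of two $\kappa\le d$ with $\mu(g>0)\le e^{-C_1\kappa}$, so that $\kappa\gtrsim\min\{d,\log v\}$. The first part of Lemma 7, Lemma 9 and (12) give (13).

The kernel $P$ preserves the bounds $0\le f\le M$. By laziness, $\operatorname{Var}_{\tilde\mu}(Pf)\le v-\mathcal E(f)$. So (13) gives the following step counts:

- $O(d^2\ell^3)$ steps reduce $\log v$ from $O(d\ell)$ to $d$;
- $O(d^2\ell^2\log d)$ further steps reduce it to $1$;
- $O(d^2\ell^2\log\frac1\eta)$ further steps give $v\le\eta$.

Thus, for $n=\Theta(d^2\ell^3)$ with a large enough constant, reversibility gives
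$$\big|\langle P^{2n}f_{\rm in},f_y\rangle_{\tilde\mu}-1\big|=\big|\langle P^nf_{\rm in}-1,\ P^nf_y-1\rangle_{\tilde\mu}\big|\le\eta\qquad\text{whenever }\|y\|\le r_0.$$

**The direction.** Let $q$ be the Lebesgue density of the point $z$ in Step 3. For $\|y\|\le r_0$,
$$q(y)=\frac{\tilde\mu(B_\zeta(y))}{|B_\zeta(0)|}\,\langle P^{2n}f_{\rm in},f_y\rangle_{\tilde\mu}=(1+O(\eta))\,\mu(y).$$
For all other $y$ we have $q(y)\lesssim M_{\rm in}\,\mu(y)$. This is because $P^{2n}f_{\rm in}\le M_{\rm in}$, and $V$ varies by $O(\eta)$ on any ball of radius $\zeta$ that meets $\Omega$.

Under $\mu$, the radius $\|X\|$ is independent of the direction, and the direction has the same law as under $\pi$. Integrate $q/\mu$ over the radius and use (12). The density of $\omega$ with respect to the correct directional law is then $1+O(\eta)$ in every direction.

**The radius.** Given $\omega$, the correct radial density is proportional to $t^{d-1}$ on $[0,1/\|\omega\|]$. The accepted first draw in Step 4 contributes between $e^{-\eta}$ and $1$ times this density. The second draw is used with probability at most $\eta$, and its density is at most $e^\eta$ times the correct one. Hence $d\nu/d\pi=1+O(\eta)$ on $\mathcal K$, which lies in $[e^{-\varepsilon},e^\varepsilon]$ for small $c_0$.

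**Final complexity.** Each iteration uses $O(\ell)$ queries, and so do Steps 3 and 4. The total is $O(d^2\ell^4)$ on every execution.

A constant-factor spectral change of $Q_j$ alters only the constants in (1)–(3). If $\mathcal K$ has enough symmetries, Theorem 2 gives scalar matrices $Q_j$. The algorithm normalizes $\theta$, so these can be replaced by $I$. ∎

## 6 Conclusion

For a symmetric body with the right preconditioner, two-sided pointwise accuracy from any start costs $\widetilde O(d^2)$ queries, the same as the known warm-start bound in total variation. Two questions remain open.

- **Finding the preconditioner.** The set $\mathcal W_\kappa$ accounts for facets that may be met only in regions of measure $e^{-\kappa}$. We do not know how to optimize over it with polynomially many queries. Theorem 1 therefore does not improve the total cost of sampling an arbitrary symmetric body from its oracle alone.
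- **Non-symmetric bodies.** Theorem 2 fails for the simplex. Proposals whose covariance depends on the current point may be a way around this.
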